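# SGD Neural Network Training in Input-Sparsity Time at Near-Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several recent algorithms lower the cost of neural network training by visiting only the neurons that an input activates. Their total time for fitting $n$ points is still at least quadratic in $n$. We show that nearly linear time is possible. Let the rows of $X\in\mathbb R^{n\times d}$ be any $R$-bounded, $\delta$-separated unit vectors, with arbitrary bounded labels. From a data-independent initialization, SGD trains a two-layer network with $\widetilde O(nR^2/(d\delta))$ clipped ReLU neurons to error $\epsilon$ in time $O(\mathrm{nnz}(X)\log n\log(n/\epsilon))$. In the worst case this width is optimal, up to logarithms, among data-independent initializations with a nonsingular tangent kernel. In the same setting, one-sided shifted ReLU networks of polynomial width must fire $n^{1-O(\delta)}$ neurons per input. We also determine, within a factor $O(\log d)$ and for every finite data set, the smallest width at which two-layer ReLU networks fit arbitrary labels.

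## 1 Introduction

The cost of training a neural network depends on the size of the network, the number of iterations, and the work done in each iteration. Early convergence proofs for fitting $n$ points in $\mathbb R^d$ required the width $m$ to be a large polynomial in $n$ [DZPS19]. Later algorithms made each iteration cheaper but kept the large width [BPSW21, SYZ21, ALS+23].

Daniely [Dan20] reduced the size instead. He showed that SGD learns bounded-norm polynomials at near-optimal width, and that it memorizes most of $n$ random points with $\widetilde O(n/d)$ neurons. Each iteration costs $O(mbd)$ at batch size $b$. Qin, Song and Yang [QSY23] asked whether near-optimal width is compatible with a cost of $o(mbd)$. They used the shifted ReLU and half-space reporting, with a cost of $\widetilde O(m^{1-\Theta(1/d)}bd)$ per iteration.

The saving $m^{\Theta(1/d)}$ is only a constant once $d\ge\log m$. Moreover, all of these approaches spend $\Omega(n^2)$ time to fit $n$ points, although the data consist of $nd$ numbers. This leads to the following question.

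> *Can SGD train a network of near-optimal size in about the time it takes to read the data?*

We answer it affirmatively for the task of fitting the training set. Our contributions are the following.

- We give a random initialization for which an SGD iteration costs $O(bd\log n)$, whatever the width. SGD converges in $O(n\log(n/\epsilon))$ iterations on every separated data set. The activation is the difference of two shifted ReLUs.
- We show that, for data-independent initializations in the kernel regime, the width is nearly optimal and the one-sided shifted ReLU cannot be made comparably sparse.
- We characterize the optimal width for every individual data set, up to a factor $O(\log d)$. No separation or general position is assumed.

### 1.1 Our Results

We begin with the two parameters of the data. The first is the boundedness parameter of [Dan20, QSY23], applied to the empirical distribution.

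**Definition 1.1 (Bounded and separated data).** Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n\in\mathbb S^{d-1}$, where $n\ge3$. We call $X$ *$R$-bounded* if $\frac1n\sum_i\langle v,x_i\rangle^2\le R^2/d$ for every unit vector $v$. Equivalently,
$$\|X\|^2\le\Lambda:=nR^2/d.$$
For $\delta\in(0,1]$, we call $X$ *$\delta$-separated* if $\|x_i-x_j\|\ge\delta$ whenever $i\ne j$.

Any distinct unit vectors satisfy both conditions for some $R\le\sqrt d$ and $\delta>0$. For uniformly random points with $C\log n\le d\le n$, both parameters are constants with high probability.

**Definition 1.2 (Prediction and loss function).** Let $\sigma_\tau(z)=\max\{z-\tau,0\}$ be the shifted ReLU. The *clipped ReLU* is $\phi=\sigma_0-\sigma_1$. We use the network and loss
$$f(W,x)=\sum_{r=1}^m a_r\,\phi(\langle w_r,x\rangle-\tau_r),\qquad \mathcal L(W)=\frac1{2n}\sum_{i=1}^n(f(W,x_i)-y_i)^2.$$
Only $W=(w_r)_r$ is trained. Neuron $r$ is *activated* by $x$ if $\langle w_r,x\rangle-\tau_r\in(0,1)$, which is where $\phi$ has nonzero slope.

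Thus $f$ is also a shifted ReLU network of width $2m$ whose weights are tied in pairs.

**Definition 1.3 (Weights at initialization).** For a sufficiently large absolute constant $C$, set
$$L=\lceil40\log n\rceil,\quad h=\frac{\delta}{C\Lambda\log n},\quad J=1+\Big\lceil\frac{\sqrt{2\log(2Ln^3)}}{h}\Big\rceil,\quad B=4Ln^4.$$
For each *group* $l\in[L]$, independently draw $g_l\sim\mathcal N(0,I_d)$ and $u_l\sim\mathrm{Unif}[0,1]$. There is one neuron $r=(l,c,s)$ for each group $l$, integer $|c|\le J$ and sign $s\in\{\pm1\}$, with
$$w_r(0)=g_l/h,\qquad\tau_r=c-u_l,\qquad a_r=sB/\sqrt{2L}.$$

The initialization depends only on the numbers $n,d,R,\delta$. Neurons in one group start from the same vector but are trained separately. The opposite-sign pairs and the large output scale $B$ follow [Dan20, QSY23].

**Theorem 1.4 (Main theorem).** *Suppose that*

- *$X$ is $R$-bounded and $\delta$-separated,*
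- *the labels $y\in[-1,1]^n$ are arbitrary, and $\epsilon\in(0,1)$,*
- *SGD starts from Definition 1.3 and runs for $T=\lceil4n\log(4n^3/\epsilon^2)\rceil$ iterations, with learning rate $B^{-2}$ and any batch size $b$.*

*The network has width*
$$m=O\Big(\frac{nR^2}{d\,\delta}\log^{5/2}n\Big).$$
*With probability at least $1-5/n^2$:*

- *every training point activates exactly $2L=O(\log n)$ neurons at every iteration,*
- *$|f(W(T),x_i)-y_i|\le\epsilon$ for all $i\in[n]$,*
- *Algorithm 1 computes the SGD iterates exactly.*

*Algorithm 1 takes expected time $O(bd\log n)$ per iteration. For $b=1$, its expected total time, including initialization, is*
$$O\big(\mathrm{nnz}(X)\cdot\log n\cdot\log(n/\epsilon)\big).$$

The running time does not depend on $R$ or $\delta$. When both are constants, the network has $\widetilde O(n)$ parameters. Size and time are then simultaneously optimal up to logarithms.

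Our second result explains the factor $1/\delta$ and the choice of activation. A *ReLU network* of width $m$ is a function $\sum_{r=1}^m a_r\sigma_{\tau_r}(\langle w_r,x\rangle)$. Its neuron $r$ *fires* on $x$ if $\langle w_r,x\rangle>\tau_r$. Its *Jacobian* is the derivative of its $n$ predictions with respect to all parameters. The tangent kernel is nonsingular exactly when the Jacobian has rank $n$.

**Theorem 1.5 (Limits of data-independent initialization).** *Let $n$ be sufficiently large, $\delta\le1/2$ and $d\ge32\log(2mn)$. There is a random $\delta$-separated set of $n$ unit vectors with the following property. Suppose a ReLU network of width $m$ is drawn independently of the data, and its Jacobian has rank $n$ with probability at least $1/2$. Then*

1. *$m\sqrt{\log(mn)}=\Omega\big(n/(\delta\log n)\big)$,*
2. *the expected number of neurons that fire on each data point is $\Omega\big(n\,(2mn)^{-11\delta}/\log n\big)$.*

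These data satisfy Definition 1.1 with $\Lambda=n$. Part 1 therefore shows that the width $\Lambda/\delta$ cannot be improved in general, apart from logarithms. Part 2 shows that, at polynomial width, listing the fired shifted ReLUs for one pass over the data takes $\widetilde\Omega(n^{2-O(\delta)})$ expected time. This holds for all thresholds and all data structures.

Our third result allows the network to depend on the data in any way. Write $\mathrm{rk}(S)$ for one plus the dimension of the affine hull of $S$. For a finite set $X\subset\mathbb R^d$, define its *density* by
$$\alpha(X)=\max_{\emptyset\ne S\subseteq X}\frac{|S|}{\mathrm{rk}(S)}.$$

**Theorem 1.6 (Optimal width for every data set).** *Let $X\subset\mathbb R^d$ be finite and nonempty. Let $m^*(X)$ be the least width at which ReLU networks fit every real labeling of $X$ exactly. Then*
$$\alpha(X)\le m^*(X)\le4\,\alpha(X)\,\big(2+\log(d+1)\big).$$
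*The lower bound holds for almost every labeling. A randomized algorithm attains the upper bound with polynomially many arithmetic operations.*

For unit vectors, $\alpha(X)\le\|X\|^2$. Indeed, the Gram matrix of a subset $S$ has trace $|S|$, rank at most $\mathrm{rk}(S)$, and norm at most $\|X\|^2$. Hence $O((nR^2/d)\log d)$ neurons suffice for all distinct $R$-bounded points, however close together they are.

**Roadmap.** Section 2 describes the ideas, Section 3 fixes notation, and Section 4 discusses earlier work. Sections 5 and 6 prove the convergence and the running time in Theorem 1.4. Section 7 proves Theorems 1.5 and 1.6. Section 8 concludes.

## 2 Technical Overview

A shifted ReLU is activated on a spherical cap. A random cap that reaches one point of a cluster tends to contain many of its points, which is the reason for Theorem 1.5. A clipped ReLU is activated on a slab. Each of our groups cuts space into parallel slabs of thickness about $h$, and two points at distance $\delta$ share a slab with probability at most $h/\delta$. The slab of a point is found with one inner product and one rounding.

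The main task is to show that $O(\log n)$ groups give a well-conditioned tangent kernel. The kernel $G$ of one group is the Gram matrix of the data with all entries between different slabs set to zero. A slab can hold nearly $d$ points, so bounding the entries in absolute value is too wasteful. The slab assignments are also far from independent, since one Gaussian vector and one offset determine all of them.

We prove that $\|\mathbb E(G-I)^2\|$ is small. This involves only triples of points, and we write the probability that a triple shares a slab as a Fourier integral. Each low frequency contributes a product of two matrices of norm at most $\Lambda$ and three diagonal unitary matrices. High frequencies matter only for nearly collinear triples. The curvature of the sphere forces these triples to have small diameter, and $R$-boundedness limits their number. Once the kernel is well conditioned, SGD reduces to the randomized Kaczmarz method.

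For Theorem 1.6, we show that every finite set has two half-spaces that disagree exactly on an affine basis of the set. Four ReLUs can change the predictions on this basis arbitrarily and leave the other points alone. We remove the basis and repeat. Each round removes at least a $1/\alpha(X)$ fraction of the remaining points.

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Logarithms are natural, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. We write $\mathrm{nnz}$ for the number of nonzero entries. Zero columns of $X$ are ignored. Note that $\Lambda\ge1$.

Running times are for a real RAM with rounding and sampling, in which a neuron index fits in one word.

**Definition 3.1 (Slabs and kernels).** For a group $l$, put
$$z_l(x)=\langle g_l,x\rangle/h+u_l,\qquad c_l(x)=\lfloor z_l(x)\rfloor.$$
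We call $c_l(x)$ the *slab* of $x$. Define $n\times n$ matrices
$$(G_l)_{ij}=\langle x_i,x_j\rangle\,\mathbf 1[c_l(x_i)=c_l(x_j)],\qquad K=\frac1L\sum_{l=1}^LG_l.$$

Each $G_l$ is positive semidefinite with unit diagonal. At initialization, the argument of $\phi$ in neuron $(l,c,s)$ is $z_l(x)-c$.

## 4 Related Work

**Fast training of wide networks.** Van den Brand, Peng, Song and Weinstein [BPSW21] implement a Gauss–Newton iteration in time $\widetilde O(mnd+n^3)$. Song, Yang and Zhang [SYZ21] combine the shifted ReLU with half-space reporting, and [ALS+23] avoids exponential preprocessing. These results need a width that is a large polynomial in $n$. The closest work to ours is [QSY23], which brings neuron identification to the small networks of [Dan20]. Our proofs do not rely on its theorems.

**Memorization.** Baum [Bau88] fits binary labels on points in general position with $O(n/d)$ threshold neurons. Bubeck, Eldan, Lee and Mikulincer [BELM20] fit real labels on such points with $4\lceil n/d\rceil$ ReLUs, and we borrow their finite-difference gadget. Both constructions solve $n/d$ linear systems of size $d$. For arbitrary distinct points, $n$ ReLUs sharing one direction suffice [ZBH+17].

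Tangent kernels at width $\widetilde O(n/d)$ are analyzed for random or well-dispersed data in [Dan20, BELM20, MZ22]. Deep networks can use fewer parameters [VYS22]. The density $\alpha(X)$ is the quantity in Edmonds' matroid partition theorem [Edm65]. We know of no earlier characterization of two-layer width for arbitrary data.

**Hashing and routing.** The map $c_l$ is the hash function of Datar, Immorlica, Indyk and Mirrokni [DIIM04]. Sparse features built from partitions go back to CMAC [Alb75] and random binning [RR07]. Hash-based sparse networks are studied in [BDP+22], and memorization by routed experts in [JMB+25, WGB26]. Our new ingredient is the spectral estimate in Lemma 5.1, which holds for worst-case data with many points per slab.

## 5 Proof of Correctness

The algorithm stores the displacements $\Delta_r=w_r-w_r(0)$.

**Algorithm 1: SGD with slab lookup**

1. Draw $g_l,u_l$ for $l\in[L]$. Create an empty dictionary for the coordinates of the $\Delta_r$. Missing entries are zero.
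2. Repeat $T$ times:
   1. Draw $b$ independent uniform indices from $[n]$.
   2. For each drawn index $i$, compute all $z_l(x_i)$ and the candidate set
   $$N(x_i)=\{(l,c,s):|c-c_l(x_i)|\le1,\ |c|\le J\}.$$
   3. For $r=(l,c,s)\in N(x_i)$, compute $v_{i,r}=z_l(x_i)-c+\langle\Delta_r,x_i\rangle$. Put $f_i=\sum_{r\in N(x_i)}a_r\phi(v_{i,r})$.
   4. For each drawn $i$ and each $r\in N(x_i)$ with $v_{i,r}\in(0,1)$, subtract $\frac{a_r}{bB^2}(f_i-y_i)x_i$ from $\Delta_r$.
3. Return $(g_l,u_l)_{l\in[L]}$ and the dictionary.

Convergence rests on the following estimate, which is proved in Appendix B.1.

**Lemma 5.1 (Second moment of one group).** *Let $X$ be $\delta$-separated with $\|X\|^2\le\Lambda$. Let $h>0$ be arbitrary and put $\kappa=\Lambda h/\delta$. For an absolute constant $C_0\ge1$,*
$$\big\|\mathbb E(G_l-I)^2\big\|\le C_0(\kappa+\kappa^2)\log n.$$

We take $C=64C_0$ in Definition 1.3, so that the right side is at most $1/32$.

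### 5.1 The Kernel at Initialization

**Lemma 5.2 (Good initialization).** *Put $\gamma=1/(Ln^3)$. With probability at least $1-4/n^2$:*

- *$K\succeq I/4$,*
- *$|c_l(x_i)|\le J$ for all $l,i$,*
- *every $z_l(x_i)$ is at distance at least $\gamma$ from the integers.*

*Proof.* Let $P_l$ project onto the eigenvectors of $G_l$ with eigenvalue below $1/2$. Then
$$P_l\preceq4(G_l-I)^2,\qquad G_l\succeq\tfrac12(I-P_l).$$
Lemma 5.1 gives $\mathbb E(I-P_l)\succeq\frac78I$. Apply Lemma A.1 to the matrices $I-P_l$, with $\mu=7L/8$ and $t=3/7$. We get $\sum_l(I-P_l)\succeq\frac L2I$, except with probability $ne^{-9L/112}\le n^{-2}$. This proves the first item.

Each $|\langle g_l,x_i\rangle|$ exceeds $\sqrt{2\log(2Ln^3)}$ with probability at most $1/(Ln^3)$. So the second item fails with probability at most $n^{-2}$. The fractional part of $z_l(x_i)$ is uniform, so the third fails with probability at most $2\gamma Ln=2n^{-2}$. ∎

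### 5.2 Convergence of SGD

We use lazy training [COB19, Dan20] and the argument of Strohmer and Vershynin [SV09].

**Lemma 5.3 (Linear convergence).** *Fix an initialization as in Lemma 5.2. Every SGD iterate satisfies $\|W(t)-W(0)\|_F<\gamma$, and every $x_i$ activates exactly $2L$ neurons throughout. With probability at least $1-n^{-2}$ over the batches, $\max_i|f(W(T),x_i)-y_i|\le\epsilon$.*

*Proof.* Let $\psi_i\in\mathbb R^{md}$ be the vector whose block $(l,c,s)$ is
$$\frac s{\sqrt{2L}}\,\mathbf 1[c=c_l(x_i)]\,x_i.$$
These are unit vectors. The matrix $\Psi$ with rows $\psi_i$ satisfies $\Psi\Psi^\top=K$. Write $\theta=B(W-W(0))$, viewed as a vector.

Suppose that $\|W-W(0)\|_F<\gamma$. On a training point, each argument of $\phi$ has moved by less than $\gamma$, so it stays in the same linear piece. The activated neurons are the $2L$ neurons with $c=c_l(x_i)$. The initial values cancel in pairs. Hence
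$$f(W,x_i)=\langle\psi_i,\theta\rangle,\qquad\nabla_Wf(W,x_i)=B\psi_i.\tag{1}$$

Let $\theta^*=\Psi^\top K^{-1}y$. Then $\Psi\theta^*=y$ and $\|\theta^*\|^2=y^\top K^{-1}y\le4n$. Put $e_t=\theta_t-\theta^*$. While (1) holds, a step with batch $i_1,\dots,i_b$ gives
$$e_{t+1}=\frac1b\sum_{k=1}^b\big(I-\psi_{i_k}\psi_{i_k}^\top\big)e_t.$$
This is an average of orthogonal projections, so $\|e_{t+1}\|\le\|e_t\|\le\|\theta^*\|$. It follows that
$$\|W(t+1)-W(0)\|_F\le4\sqrt n/B<\gamma.$$
By induction, (1) holds at every iteration.

The vector $e_t$ lies in the row space of $\Psi$, so $\|\Psi e_t\|^2\ge\|e_t\|^2/4$. Convexity of the squared norm gives
$$\mathbb E\big[\|e_{t+1}\|^2\mid e_t\big]\le\|e_t\|^2-\frac1n\|\Psi e_t\|^2\le\Big(1-\frac1{4n}\Big)\|e_t\|^2.$$
Thus $\mathbb E\|e_T\|^2\le4ne^{-T/(4n)}\le\epsilon^2/n^2$. By Markov's inequality, $\|e_T\|\le\epsilon$ with probability at least $1-n^{-2}$. Finally, $|f(W(T),x_i)-y_i|=|\langle\psi_i,e_T\rangle|\le\|e_T\|$. ∎

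### 5.3 Unseen Inputs

With somewhat thinner slabs, the trained network is close to zero on held-out data. The proof is in Appendix B.2.

**Corollary 5.4.** *In the setting of Theorem 1.4, multiply $h$ by $\beta\in(0,1]$, which multiplies the width by $O(1/\beta)$. Hold out a uniformly random point $x_i$ and train on the others. Then*
$$\mathbb E\min\{f(W(T),x_i)^2,1\}=O(\beta+\epsilon^2+n^{-2}).$$

For i.i.d. data, the held-out point is distributed as a fresh sample. One can therefore train our network on the bounded residuals of any independently learned predictor. The sum of the two fits the training set and changes typical test predictions very little.

## 6 Proof of Running Time

### 6.1 Sparsity Characterization

**Lemma 6.1.** *Suppose $\|\Delta_r\|<1$ for every $r$, and let $x$ be any unit vector. The neurons outside $N(x)$ are not activated, and their total contribution to $f(W,x)$ is zero.*

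*Proof.* If $c\le c_l(x)-2$, then $z_l(x)-c\ge2$. The argument of $\phi$ is then still above $1$ in both neurons $(l,c,\pm1)$. Both output $1$, and their output weights cancel. If $c\ge c_l(x)+2$, then $z_l(x)-c<-1$, so both arguments are still negative. ∎

### 6.2 Cost per Iteration

**Lemma 6.2.** *Algorithm 1 spends expected time $O(L\cdot\mathrm{nnz}(x_i))$ on each drawn point $x_i$.*

*Proof.* Implement the dictionary as a hash table keyed by neuron and coordinate. The work has three parts.

- Finding $N(x_i)$ takes $L$ inner products with $x_i$ and $L$ roundings.
- The forward pass takes at most $6L$ inner products with $x_i$.
- The backward pass adds a multiple of $x_i$ to at most $6L$ vectors.

Each of these vector operations touches only the nonzero coordinates of $x_i$. ∎

*Proof of Theorem 1.4.* The width is $2L(2J+1)=O(\Lambda\delta^{-1}\log^{5/2}n)$. Lemmas 5.2 and 5.3 give the activation count and the error bound, with probability at least $1-5/n^2$. Since $\gamma<1$, Lemma 6.1 shows by induction that Algorithm 1 computes the SGD iterates on this event.

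Lemma 6.2 gives the cost per iteration. A uniform row has $\mathrm{nnz}(X)/n$ nonzero entries on average, and initialization costs $O(L\cdot\mathrm{nnz}(X))$. For $b=1$ the expected total is $O(LT\cdot\mathrm{nnz}(X)/n)$, as claimed. ∎

The same lemmas show that the trained network can be evaluated exactly at any unit vector in expected time $O(d\log n)$.

## 7 Proof of the Width Bounds

### 7.1 Data-Independent Initialization

*Proof of Theorem 1.5.* Put $k=\lceil8\log n\rceil$. The caps of Euclidean radius $1$ around a maximal $1$-separated subset of $\mathbb S^{k-1}$ cover the sphere. By Lemma A.2, each has measure at most $e^{-k/8}\le1/n$. So there are $1$-separated points $\omega_1,\dots,\omega_n\in\mathbb S^{k-1}$. Let $O$ be a uniformly random orthogonal matrix, and set
$$x_i=O\big(\sqrt{1-\delta^2},\ \delta\omega_i,\ 0,\dots,0\big).$$
All pairwise distances lie in $[\delta,2\delta]$.

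Say that a neuron *splits* the data if it fires on some but not all points. Let $Z$ be the number of splitting neurons. The affine functions on the data form a space of dimension at most $k+1$. Each Jacobian column is such a function multiplied by the firing pattern of one neuron. The rank is therefore at most $(k+1)(Z+1)$, and the hypothesis gives
$$\mathbb EZ\ge\frac12\Big(\frac n{k+1}-1\Big).\tag{2}$$

Now fix the network and one neuron. A neuron with zero weight never splits, so we may rescale to $\|w\|=1$ and call the threshold $\tau$. Put
$$\zeta=\langle w,x_1\rangle,\qquad s=\sqrt{2\log(2mn)/d}\le1/4.$$
By Lemma A.2, except with probability $2ne^{-ds^2/2}=1/m$, we have $|\zeta|\le s$ and $|\langle w,x_i-x_1\rangle|\le2\delta s$ for all $i$. In that case the neuron can split only if $\zeta$ lies in
$$\mathcal I=[\tau-2\delta s,\ \tau+2\delta s]\cap[-s,s].$$

We bound $\Pr[\zeta\in\mathcal I]$ in two ways. First, the density of $\zeta$ is at most $\sqrt d$, which gives the bound $4\delta s\sqrt d$.

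Second, translation by $2\delta s$ maps $\mathcal I$ into $[\tau,\infty)\cap[-2s,2s]$. On $[-2s,2s]$, the logarithm of the density has derivative at most $\frac83ds$ in absolute value. Hence
$$\Pr[\zeta\in\mathcal I]\le e^{16\delta ds^2/3}\Pr[\zeta>\tau]\le(2mn)^{11\delta}\Pr[\zeta>\tau].$$

Let $F$ be the expected number of neurons that fire on $x_1$. It is the same for every $x_i$. Summing over neurons and averaging over the network gives
$$\mathbb EZ\le1+\min\Big\{4m\delta\sqrt{2\log(2mn)},\ (2mn)^{11\delta}F\Big\}.$$
Both claims follow by comparison with (2). ∎

### 7.2 Arbitrary Data Sets

The classical construction passes a thin slab through $d$ chosen points. Without general position, every such slab may contain other data points. The next lemma replaces the slab by the region between two hyperplanes that need not be close or parallel.

**Lemma 7.1 (Flipping a basis).** *Let $U\subset\mathbb R^d$ be finite and nonempty. There are affine functions $p,q$, both nonzero at every point of $U$, whose signs differ exactly on an affinely independent set $I\subseteq U$ with $|I|=\mathrm{rk}(U)$.*

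*Proof.* Choose an affine basis $v_1,\dots,v_k$ of $U$. Let $F_j$ be the set of points of $U$ in the affine hull of $v_1,\dots,v_j$, with $F_0=\emptyset$. Let $\lambda_j$ be the $j$-th barycentric coordinate, extended to an affine function on $\mathbb R^d$. It vanishes on $F_{j-1}$ and is nonzero on the *layer* $F_j\setminus F_{j-1}$.

Start with $p=q=0$. After step $j$, both functions will be nonzero on $F_j$, and their signs will differ at exactly one point in each of the first $j$ layers.

Consider step $j$. The vectors $(x,1)/\lambda_j(x)$, for $x$ in layer $j$, are distinct. Add a small generic affine function to $p$. This changes no sign on $F_{j-1}$, and it makes the ratios $p(x)/\lambda_j(x)$ distinct on layer $j$.

Choose $t$ above the smallest of these ratios and below all the others. Choose $t'$ below every ratio $q(x)/\lambda_j(x)$ on the layer. Then replace
$$p\leftarrow p-t\lambda_j,\qquad q\leftarrow q-t'\lambda_j.$$
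The values on $F_{j-1}$ do not change. On layer $j$, the ratio $q/\lambda_j$ is now positive everywhere. The ratio $p/\lambda_j$ is negative at one point and positive at the others. This completes the step.

The final set $I$ has one point in each layer. Each lies outside the affine hull of the earlier layers, so $I$ is affinely independent. ∎

**Lemma 7.2 (Four neurons per basis).** *Let $I\subseteq U$ be as in Lemma 7.1. For any prescribed values on $I$, some ReLU network of width four takes these values on $I$ and vanishes on $U\setminus I$.*

*Proof.* Let $v$ be an affine function. Since $p$ and $q$ are nonzero on $U$, every sufficiently small $\rho>0$ satisfies
$$\frac{\sigma_0(p+\rho v)-\sigma_0(p)-\sigma_0(q+\rho v)+\sigma_0(q)}{\rho}=\big(\mathbf 1[p>0]-\mathbf 1[q>0]\big)\,v\quad\text{on }U.$$
The factor in parentheses is $\pm1$ on $I$ and zero on $U\setminus I$. Since $I$ is affinely independent, $v$ can take any values on $I$. ∎

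*Proof of Theorem 1.6.* Write $\alpha=\alpha(X)$ and $n=|X|$.

*Upper bound.* Put $U_0=X$. While $U_t$ is nonempty, take $I_t$ from Lemma 7.1 and set $U_{t+1}=U_t\setminus I_t$. We have $|I_t|=\mathrm{rk}(U_t)\ge|U_t|/\alpha$, so $|U_t|\le ne^{-t/\alpha}$.

Since $n\le\alpha(d+1)$, at most $\alpha$ points remain after $\lceil\alpha\log(d+1)\rceil$ rounds. At most $\alpha$ further rounds remove them. As $\alpha\ge1$, there are at most $\alpha(2+\log(d+1))$ rounds in total.

Fit the labels in reverse order. Given a network that is correct on $U_{t+1}$, Lemma 7.2 adds four neurons that correct it on $I_t$ and do not change it on $U_{t+1}$. Each round uses Gaussian elimination, comparisons and random perturbations, so the number of arithmetic operations is polynomial.

*Lower bound.* Fix $S\subseteq X$. By positive homogeneity, each neuron restricted to $S$ has the form $\pm\sigma_0(p)$ with $p$ affine. The affine functions on $S$ form a space of dimension $\mathrm{rk}(S)$. So the labelings of $S$ realized at width $m$ lie in finitely many Lipschitz images of $\mathbb R^{m\cdot\mathrm{rk}(S)}$. They have measure zero if $m\cdot\mathrm{rk}(S)<|S|$. Take $S$ that attains $\alpha$. ∎

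**Remark 7.3.** In general position the construction uses $4\lceil n/(d+1)\rceil$ neurons, in line with [BELM20]. For Boolean data, an affine space of dimension $k$ contains at most $2^k$ points of $\{0,1\}^d$. Round $t$ then removes at least $1+\log_2|U_t|$ points. Hence $O(n/\log n)$ neurons fit any labels on any $n$ distinct Boolean vectors. This is tight for a subcube.

## 8 Conclusion

We showed that SGD can fit any separated data set in nearly input-sparsity time, at a width that is nearly optimal for data-independent initialization in the kernel regime. We also showed that the density $\alpha(X)$ determines the optimal width of every data set up to a factor $O(\log d)$.

The main theorem concerns training error. It does not speed up the learning of polynomials from fresh samples that is studied in [Dan20, QSY23], and like those works it uses a large output scale. The algorithm behind Theorem 1.6 is not SGD and does not run in nearly linear time. We leave open whether its factor $\log d$ can be removed.

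## Appendix

**Roadmap.** Appendix A states two standard tools. Appendix B proves Lemma 5.1 and Corollary 5.4.

## A Probabilistic Inequalities

**Lemma A.1 (Matrix Chernoff bound [Tro12]).** *Let $Y_1,\dots,Y_L$ be independent random $n\times n$ matrices with $0\preceq Y_l\preceq I$ and $\sum_l\mathbb EY_l\succeq\mu I$. For $t\in[0,1]$,*
$$\Pr\Big[\lambda_{\min}\Big(\sum_lY_l\Big)\le(1-t)\mu\Big]\le ne^{-t^2\mu/2}.$$

**Lemma A.2 (A coordinate of the sphere; see [Bal97]).** *Let $d\ge3$, and let $\zeta$ be one coordinate of a uniform point of $\mathbb S^{d-1}$. Its density is proportional to $(1-t^2)^{(d-3)/2}$ and is at most $\sqrt d$. For $t\ge0$, we have $\Pr[\zeta\ge t]\le e^{-dt^2/2}$.*

## B Missing Proofs

### B.1 Proof of Lemma 5.1

We drop the group index. Let $\Gamma=XX^\top-I$. It has zero diagonal and satisfies
$$|\Gamma_{ij}|\le1,\qquad\|\Gamma\|\le\Lambda,\qquad\sum_j\Gamma_{ij}^2\le\|Xx_i\|^2\le\Lambda.\tag{3}$$
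Let $p_{ij}$ be the probability that $x_i,x_j$ share a slab, and let $p_{ijk}$ be the probability that $x_i,x_j,x_k$ do. In particular, $p_{iji}=p_{ij}$. Then
$$\big(\mathbb E(G-I)^2\big)_{ik}=\sum_j\Gamma_{ij}\Gamma_{jk}\,p_{ijk}.$$

**Step 1: Collision probabilities.** Given $g$, the fractional part of $z(x_j)$ is uniform. For $i\ne j$, this gives $p_{ij}=\mathbb E\max\{1-|a|,0\}$ with $a=\langle g,x_i-x_j\rangle/h$. Bounding the Gaussian density by its maximum yields
$$p_{ij}\le\frac h{\|x_i-x_j\|}.\tag{4}$$

For a triple, let $A=A_{ijk}$ be the $d\times2$ matrix with columns $x_i-x_j$ and $x_k-x_j$. In the same way, $p_{ijk}=\mathbb E\,\nu(A^\top g/h)$, where
$$\nu(a,a')=\int_0^1\mathbf 1[t+a\in[0,1)]\,\mathbf 1[t+a'\in[0,1)]\,dt.$$
The function $\nu$ is a probability density on $\mathbb R^2$, symmetric in its two arguments. Its Fourier transform $\widehat\nu(\xi)=\int\nu(v)e^{-\mathbf i\langle\xi,v\rangle}dv$ therefore has modulus at most one.

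Let $i,j,k$ be distinct, and let $\ell_{ij}$ be the line through $x_i$ and $x_j$. Three distinct points of a sphere are not collinear, so $A$ has rank two. Bounding the density of $A^\top g/h$ gives
$$p_{ijk}\le\frac{h^2}{2\pi\sqrt{\det(A^\top A)}}=\frac{h^2}{2\pi\,\|x_i-x_j\|\,\mathrm{dist}(x_k,\ell_{ij})}.\tag{5}$$
Fourier inversion for the density of $A^\top g$ gives
$$p_{ijk}=\frac{h^2}{4\pi^2}\int_{\mathbb R^2}\widehat\nu(h\xi)\,e^{-\|A\xi\|^2/2}\,d\xi.\tag{6}$$

**Step 2: Low frequencies.** Put $\Xi^2=128\log n/\delta^2$. For all triples, distinct or not, let $q_{ijk}$ be the right side of (6) with the integral restricted to $\|\xi\|\le\Xi$. Then $q_{ijk}=q_{kji}$ and
$$|q_{ijk}|\le\bar q:=\frac{h^2\Xi^2}{4\pi},\qquad\Lambda^2\bar q\le11\kappa^2\log n.$$

Define $Q_{ik}=\sum_j\Gamma_{ij}\Gamma_{jk}q_{ijk}$. Let $D(t)$ be the diagonal unitary matrix with entries $e^{\mathbf it\langle g,x_i\rangle}$. Since $e^{-\|A\xi\|^2/2}=\mathbb E\,e^{\mathbf i\langle g,A\xi\rangle}$, we have
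$$Q=\frac{h^2}{4\pi^2}\int_{\|\xi\|\le\Xi}\widehat\nu(h\xi)\;\mathbb E\big[D(\xi_1)\,\Gamma\,D(-\xi_1-\xi_2)\,\Gamma\,D(\xi_2)\big]\,d\xi.$$
Hence $\|Q\|\le\Lambda^2\bar q$.

The matrix $\mathbb E(G-I)^2-Q$ is symmetric, so its norm is at most its largest absolute row sum. It remains to fix $i$ and bound
$$\sum_{j,k}|\Gamma_{ij}\Gamma_{jk}|\,|p_{ijk}-q_{ijk}|.\tag{7}$$
Terms with $j=i$ or $j=k$ vanish. By (3) and (4), the terms with $k=i$ contribute at most $\kappa+\Lambda\bar q$. From now on, $i,j,k$ are distinct.

**Step 3: Triples of diameter greater than one.** An altitude of a triangle equals the product of the two sides at its vertex, divided by twice the circumradius. Our triangle lies on the unit sphere, so its circumradius is at most one. Its shortest side is at least $\delta$, and its other two sides exceed $1/2$. Every altitude is therefore at least $\delta/4$.

Each column of $A$ is thus at distance at least $\delta/4$ from the span of the other. This gives $\|A\xi\|\ge\frac\delta4\max\{|\xi_1|,|\xi_2|\}$, and so $\|A\xi\|^2\ge\delta^2\|\xi\|^2/32$. By (6),
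$$|p_{ijk}-q_{ijk}|\le\frac{h^2}{4\pi^2}\int_{\|\xi\|>\Xi}e^{-\delta^2\|\xi\|^2/64}\,d\xi=\frac{16h^2}{\pi\delta^2n^2}.$$
There are at most $n^2$ pairs $(j,k)$, so these triples contribute at most $6\kappa^2$ to (7).

**Step 4: Triples of diameter at most one.** If $0<\|x_i-x_j\|\le1$, then $\Gamma_{ij}\ge1/2$. By (3), there are at most $4\Lambda$ such indices $j$. So at most $16\Lambda^2$ pairs $(j,k)$ remain. We use $|p_{ijk}-q_{ijk}|\le p_{ijk}+\bar q$, where the second term contributes at most $16\Lambda^2\bar q$.

If $\mathrm{dist}(x_k,\ell_{ij})\ge\delta/4$, then (5) gives $p_{ijk}\le h^2/\delta^2$. These pairs contribute at most $16\kappa^2$.

Now fix $j$, and consider the data points within distance $\delta/4$ of $\ell_{ij}$. They include $x_i$. By separation, their projections onto the line are at least $\delta/2$ apart. So the $t$-th such point on either side of $x_i$ is at distance at least $t\delta/2$ from $x_i$. Using $p_{ijk}\le p_{ik}$ and (4), the sum of $p_{ijk}$ over these $k$ is at most
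$$2\sum_{t=1}^n\frac{2h}{t\delta}\le\frac{4h}{\delta}(1+\log n).$$
Summing over the at most $4\Lambda$ choices of $j$ gives $16\kappa(1+\log n)$.

Adding Steps 2–4 and using $\Lambda\ge1$, we obtain
$$\big\|\mathbb E(G-I)^2\big\|\le18\Lambda^2\bar q+22\kappa^2+\kappa+16\kappa(1+\log n)=O\big((\kappa+\kappa^2)\log n\big).\qquad∎$$

### B.2 Proof of Corollary 5.4

Let $E=K-I$, where $K$ is the kernel of all $n$ points. Lemma 5.1 and operator convexity of the square give $\mathbb EE^2\preceq\beta I/32$. Lemma 5.2 still holds with the smaller $h$, and we work on its event.

Let $K_{-i}$ be $K$ without row and column $i$. Let $k_i$ be column $i$ of $K$ without its diagonal entry. The minimum-norm linear interpolant of the other points predicts
$$\widehat y_i=k_i^\top K_{-i}^{-1}y_{-i}$$
at $x_i$. Since $K_{-i}\succeq I/4$, the proof of Lemma 5.3 applies to the reduced training set, and (1) also holds at $x_i$. Hence $|f(W(T),x_i)-\widehat y_i|\le\epsilon$, except with probability $n^{-2}$.

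The Schur complement $s_i=1-k_i^\top K_{-i}^{-1}k_i$ lies in $(0,1]$ and satisfies $1-s_i\le4\|k_i\|^2$. Block inversion gives $y_i-\widehat y_i=s_i(K^{-1}y)_i$. Since $K^{-1}y=y-K^{-1}Ey$, we get
$$\widehat y_i=(1-s_i)y_i+s_i(K^{-1}Ey)_i.$$
Therefore
$$\sum_i\widehat y_i^{\,2}\le2\sum_i(1-s_i)+2\|K^{-1}Ey\|^2\le8\|E\|_F^2+32\|Ey\|^2.$$
The right side has expectation at most $2\beta n$. Averaging over $i$ and adding the failure probabilities proves the corollary. ∎
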